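\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\dist}{dist}
\newcommand{\proj}{\mathbf{\Pi}_\perp}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{Without the Convex Hull: A Short Proof of Fast Policy Identification in Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-value iteration (Q-VI) can find an optimal policy long before its iterates are close to \(Q^*\). Lee recently quantified this effect: the distance to the line \(\mathcal X_1=Q^*+\operatorname{span}(\one)\) decays at every rate above the joint spectral radius \(\bar\rho\) of the projected deterministic-policy matrices. The existing arguments linearize the Bellman error with stochastic policies and then return to deterministic policies through a convex hull. We give a proof that needs neither step. The error is paired with a test vector, and a sign at each state selects a deterministic policy that bounds the pairing. Repeating this choice and applying the Cauchy--Schwarz inequality proves the theorem, with a constant no larger than the original one. We also include short proofs of the invariant tube, the finite identification time, and two-stage convergence.
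\end{abstract}

\section{Introduction}

Q-value iteration (Q-VI) solves a finite discounted Markov decision process by repeatedly applying the Bellman operator \(F\)~\cite{bertsekas,puterman}. Its error \(e_k=Q_k-Q^*\) shrinks by the discount factor \(\gamma\) at each step. A constant error has no influence on the greedy policy, so for policy identification it is enough to control the distance from \(Q_k\) to the line
\[
\mathcal X_1:=Q^*+\operatorname{span}(\one).
\]
The main theorem of Lee~\cite[Theorem~1]{lee-geometry} bounds this distance by \(c_\varepsilon(\bar\rho+\varepsilon)^k\) times its initial value. Here \(\bar\rho\le\gamma\) is the joint spectral radius (JSR) of the deterministic-policy matrices \(A_\pi\) with the constant direction projected out.

The obstacle to a direct proof is that \(e_{k+1}\) need not equal \(A_\pi e_k\) for any deterministic policy \(\pi\). The proof in~\cite{lee-geometry} restores equality by constructing a stochastic policy. It then decomposes that policy into deterministic ones, builds a Lyapunov norm from an infinite series, and applies Jensen's inequality.

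Our observation is that a scalar inequality can replace the vector equality. For every test vector \(w\), some deterministic policy satisfies
\[
w^\top e_{k+1}\le w^\top A_\pi e_k .
\]
This policy is greedy at the states where \(P^\top w\) is nonnegative and optimal at the others, where \(P\) is the transition matrix. The right-hand side is again a linear function of the error, so the inequality can be applied to it in turn. Starting from the projected error \(w=z_k\) gives
\begin{equation}\label{eq:chain}
\|z_k\|_2^2=z_k^\top e_k
\le z_k^\top A_{\pi_{k-1}}e_{k-1}
\le\cdots\le
z_k^\top A_{\pi_{k-1}}\cdots A_{\pi_0}e_0 .
\end{equation}
Only deterministic products appear, and these are the products that define \(\bar\rho\). The Cauchy--Schwarz inequality finishes the proof. The complete argument occupies Appendices~\ref{app:projection}--\ref{app:main} and uses no result of~\cite{lee-geometry}.

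\section{Related work}

The theorem, the tube, and the two-stage description are all due to Lee~\cite{lee-geometry}. The contribution here is the proof. Lee credits the idea behind the stochastic-policy linearization to Goyal and Grand-Cl\'ement~\cite{goyal}, and the same linearization underlies the analyses of Q-learning in~\cite{lee-direct,lee-lim}.

The shortest earlier route that we know uses the tools collected in~\cite[Lemmas~1, 2, 4 and~6]{lee-deflated}. It avoids the Lyapunov norm, but it still has three steps that are absent here: constructing the stochastic policies, placing their matrices in the convex hull of the deterministic ones, and invoking the invariance of the JSR under convexification~\cite[Proposition~1.8]{jungers}. Lemma~\ref{lem:sign} can be viewed as the dual form of the first two steps. In this form it has a direct proof, and it can be iterated without the third step. We retain the elementary projection identity of~\cite[Lemma~8]{lee-geometry}, which is reproved below.

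The individual ingredients are familiar. Bounding a difference of maxima by evaluating at a maximizer is the usual proof that \(F\) contracts~\cite{puterman}. It also underlies the upper and lower comparison systems of~\cite{lee-hu-he}. The analysis in~\cite{lee-sign} treats the positive and negative parts of the \emph{error} separately, whereas our choice depends on the sign of a \emph{test vector}. Propagating that vector backward and selecting a control by its sign is the adjoint, or bang-bang, idea of optimal control. Testing against zero-sum vectors is standard in the theory of Dobrushin's coefficient; see Gaubert and Qu~\cite{gaubert-qu}.

Convergence modulo constants has a long history. Morton and Wecker~\cite{morton-wecker} related its rate to the subdominant eigenvalue of a unique optimal policy, and Bray~\cite{bray} pointed out a gap in their argument and gave a new proof. Federgruen, Schweitzer and Tijms~\cite{fst} studied contraction properties of the undiscounted operator.

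\section{Preliminaries}

\subsection{Notations}
We write \(\one\) for the all-ones vector and \(\dist_p(x,\mathcal Y):=\inf_{y\in\mathcal Y}\|x-y\|_p\) for \(p\in\{2,\infty\}\). Note that \(\dist_\infty\le\dist_2\). Matrix norms are the induced ones, and an empty matrix product is the identity \(I\).

\subsection{Markov decision process}
Let \(\mathcal S\) and \(\mathcal A\) be finite sets of states and actions, let \(n:=|\mathcal S||\mathcal A|\), and let \(\gamma\in(0,1)\). Q-functions and the expected reward \(R\) are vectors in \(\R^n\) indexed by pairs \((s,a)\). The row-stochastic matrix \(P\in\R^{n\times|\mathcal S|}\) has entries \(P(s'|s,a)\). The set of deterministic policies \(\pi:\mathcal S\to\mathcal A\) is \(\Theta\). For \(Q\in\R^n\), put \(V_Q(s):=\max_aQ(s,a)\), and let \(\pi_Q(s)\) be a maximizing action chosen by a fixed tie-breaking rule.

\subsection{Q-value iteration}
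The Bellman operator and the Q-VI recursion are
\[
FQ:=R+\gamma PV_Q,\qquad Q_{k+1}=FQ_k,\qquad Q_0\in\R^n .
\]
We recall the textbook facts~\cite{bertsekas,puterman} that
\begin{equation}\label{eq:contraction}
\|FQ-FQ'\|_\infty\le\gamma\|Q-Q'\|_\infty ,
\end{equation}
and that the optimal Q-function \(Q^*\) is the unique fixed point of \(F\). Let \(\Phi^*(s)\) be the set of actions maximizing \(Q^*(s,\cdot)\). The optimal deterministic policies form the set
\[
\Theta^*:=\{\pi\in\Theta:\ \pi(s)\in\Phi^*(s)\text{ for all }s\in\mathcal S\}.
\]

\section{Switching system model of Q-VI}

For \(\pi\in\Theta\), define \(\Pi^\pi\in\R^{|\mathcal S|\times n}\) by \((\Pi^\pi Q)(s):=Q(s,\pi(s))\), and set
\[
A_\pi:=\gamma P\Pi^\pi,\qquad
\proj:=I-\tfrac1n\one\one^\top,\qquad
\bar A_\pi:=\proj A_\pi\proj .
\]
Each \(A_\pi\) has nonnegative entries and satisfies \(A_\pi\one=\gamma\one\). The error and the projected error are
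\[
e_k:=Q_k-Q^*,\qquad z_k:=\proj e_k .
\]
Since \(\proj\) is the orthogonal projection with kernel \(\operatorname{span}(\one)\), we have \(\dist_2(Q_k,\mathcal X_1)=\|z_k\|_2\).

\begin{definition}[Restricted joint spectral radius~\cite{rota-strang,lee-geometry}]\label{def:jsr}
Set
\[
m_k:=\max_{\pi_0,\ldots,\pi_{k-1}\in\Theta}\|\bar A_{\pi_{k-1}}\cdots\bar A_{\pi_0}\|_2,
\qquad
\bar\rho:=\lim_{k\to\infty}m_k^{1/k}.
\]
\end{definition}

The limit exists because \(m_{k+\ell}\le m_km_\ell\), and it is the same for every choice of matrix norm. The projection can be moved through a product as follows.

\begin{lemma}[Projection identity]\label{lem:projection}
For all \(\pi_0,\ldots,\pi_{k-1}\in\Theta\),
\[
\proj A_{\pi_{k-1}}\cdots A_{\pi_0}=\bar A_{\pi_{k-1}}\cdots\bar A_{\pi_0}\proj .
\]
\end{lemma}

\noindent\emph{Proof.} See Appendix~\ref{app:projection}.

\section{Invariant tube and practically optimal solution set}

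Following~\cite{lee-geometry}, define the practically optimal solution set (POSS) and the tube of radius \(\delta\) by
\[
\mathcal X^*:=\{Q\in\R^n:\ \pi_Q\in\Theta^*\},\qquad
\mathcal T_\delta:=\{Q\in\R^n:\ \dist_\infty(Q,\mathcal X_1)\le\delta\}.
\]
When all actions are optimal everywhere, \(\mathcal X^*=\R^n\) and nothing has to be identified. The statements about identification therefore use the following assumption. Theorem~\ref{thm:main} does not need it.

\begin{assumption}[A non-optimal action exists]\label{as:gap}
There is a state \(s\) with \(\Phi^*(s)\ne\mathcal A\).
\end{assumption}

The smallest action gap is then the positive number
\[
\bar\Delta:=\min\{V_{Q^*}(s)-Q^*(s,b):\ s\in\mathcal S,\ b\notin\Phi^*(s)\}.
\]

\begin{proposition}[Invariant tube; {\cite[Proposition~2]{lee-geometry}}]\label{prop:tube}
Under Assumption~\ref{as:gap}, every \(\delta\in(0,\bar\Delta/2)\) satisfies
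\(\mathcal T_\delta\subset\mathcal X^*\) and \(F(\mathcal T_\delta)\subset\mathcal T_{\gamma\delta}\subset\mathcal T_\delta\).
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{app:tube}.

\section{Faster identification of the POSS}

We now bound the distance to the axis of the tube. The next lemma is the only place where the proof has to deal with the Bellman maximum.

\begin{lemma}[Policy selection by sign]\label{lem:sign}
For all \(w,Q,Q'\in\R^n\), there is a deterministic policy \(\pi\in\Theta\) such that
\[
w^\top(FQ-FQ')\le w^\top A_\pi(Q-Q').
\]
\end{lemma}

\noindent\emph{Proof.} See Appendix~\ref{app:sign}.

\medskip
The entries of \(w\) may have either sign. This is what allows us to take \(w=z_k\) and obtain the chain~\eqref{eq:chain}.

\begin{theorem}[Global exponential convergence to \(\mathcal X_1\)]\label{thm:main}
For every \(Q_0\in\R^n\) and \(k\ge0\),
\begin{equation}\label{eq:product-bound}
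\dist_2(Q_k,\mathcal X_1)\le m_k\dist_2(Q_0,\mathcal X_1).
\end{equation}
For any \(\varepsilon>0\), put \(\beta_\varepsilon:=\bar\rho+\varepsilon\). Then \(c_\varepsilon:=\sup_{k\ge0}m_k\beta_\varepsilon^{-k}\) is finite, and
\begin{equation}\label{eq:main}
\dist_2(Q_k,\mathcal X_1)\le c_\varepsilon\beta_\varepsilon^k\dist_2(Q_0,\mathcal X_1),\qquad\forall k\ge0 .
\end{equation}
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{app:main}.

\medskip
Inequality~\eqref{eq:main} is~\cite[Theorem~1]{lee-geometry} in full. The constant depends on neither \(Q_0\) nor \(R\), and no mixing or uniqueness hypothesis is made. The constant constructed in~\cite[Lemma~12]{lee-geometry} exceeds a number \(C_0\) that satisfies \(m_k\le C_0\eta^k\) for all \(k\), with some \(\eta<\beta_\varepsilon\). Since \(c_\varepsilon\le C_0\), the shorter proof loses nothing in the constant. Combining it with the tube gives the identification time of~\cite[Corollary~2]{lee-geometry}.

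\begin{corollary}[Finite-time identification]\label{cor:id}
We have \(\bar\rho\le\gamma\). Under Assumption~\ref{as:gap}, choose \(\varepsilon>0\) with \(\beta_\varepsilon<1\), and let
\[
K_{\rm id}:=\min\bigl\{k\ge0:\ c_\varepsilon\beta_\varepsilon^k\dist_2(Q_0,\mathcal X_1)<\bar\Delta/2\bigr\}.
\]
Then there is \(\delta\in(0,\bar\Delta/2)\) such that \(Q_k\in\mathcal T_\delta\subset\mathcal X^*\) for all \(k\ge K_{\rm id}\).
\end{corollary}

\noindent\emph{Proof.} See Appendix~\ref{app:id}.

\section{Two-stage convergence}

From time \(K_{\rm id}\) onward, one policy is greedy for both \(Q_k\) and \(Q^*\), so no choice of sign is needed. Define \(m_k^*\) and \(\bar\rho_*\) as in Definition~\ref{def:jsr}, with \(\Theta^*\) in place of \(\Theta\). Clearly \(\bar\rho_*\le\bar\rho\). Together with Theorem~\ref{thm:main}, the next statement recovers~\cite[Theorem~2]{lee-geometry}.

\begin{theorem}[Convergence after identification]\label{thm:two-stage}
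In the setting of Corollary~\ref{cor:id}, write \(K:=K_{\rm id}\). For \(k\ge K\), we have \(\pi_{Q_k}\in\Theta^*\) and \(e_{k+1}=A_{\pi_{Q_k}}e_k\). For each \(\varepsilon_*>0\), there is a constant \(C\), independent of \(Q_0\), such that
\[
\|z_{K+\ell}\|_2\le C(\bar\rho_*+\varepsilon_*)^\ell\|z_K\|_2,
\qquad
\|e_{K+\ell}\|_2\le\sqrt n\,\gamma^\ell\|e_K\|_2,
\qquad\forall\ell\ge0 .
\]
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{app:two-stage}.

\section{Example}

A small example shows why Lemma~\ref{lem:sign} chooses between two policies state by state. Take \(\mathcal S=\mathcal A=\{1,2\}\), \(P(s|s,a)=1\), \(R(s,1)=0\) and \(R(s,2)=-s\). Then \(Q^*=R\), and the optimal policy is \(\pi^*=(1,1)\). Start from \(Q_0(s,1)=0\) and \(Q_0(s,2)=3-s\), so that \(\pi_{Q_0}=(2,2)\) and \(e_1(s,a)=\gamma(3-s)\). The usual entrywise comparison reads
\[
0=A_{\pi^*}e_0\le e_1\le A_{\pi_{Q_0}}e_0=3\gamma\one .
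\]
Both outer vectors project to zero, although \(\|z_1\|_2=\gamma\). Thus neither policy satisfies Lemma~\ref{lem:sign} for \(w=z_1\). The signs of \(P^\top z_1=(\gamma,-\gamma)^\top\) select \(\pi=(2,1)\), and indeed
\[
z_1^\top e_1=\gamma^2\le3\gamma^2=z_1^\top A_\pi e_0 .
\]

\section{Conclusion}

Lee's bound on the distance from Q-VI to \(\mathcal X_1\) follows from one signed inequality for the Bellman operator, applied backward along the trajectory. The argument stays within the finite family that defines \(\bar\rho\), so it requires no stochastic policies, convexification, or Lyapunov function. The conditions for \(\bar\rho<\gamma\) in~\cite[Proposition~3]{lee-geometry} concern the matrices alone. They are separate from the convergence theorem, and we have not revisited them.

\appendix

\section{Proof of the main result}

\subsection{Proof of Lemma~\ref{lem:projection}}\label{app:projection}
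\begin{proof}
Since \(\proj A_\pi\one=\gamma\proj\one=0\), we have \(\proj A_\pi=\proj A_\pi\proj=\bar A_\pi\proj\). Apply this once for each factor.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sign}}\label{app:sign}
\begin{proof}
Put \(y:=\gamma P^\top w\) and \(d:=Q-Q'\). Since a maximum is at least its value at any one action,
\[
d(s,\pi_{Q'}(s))\le V_Q(s)-V_{Q'}(s)\le d(s,\pi_Q(s)).
\]
Take \(\pi(s):=\pi_Q(s)\) if \(y(s)\ge0\), and \(\pi(s):=\pi_{Q'}(s)\) otherwise. Then, term by term,
\[
w^\top(FQ-FQ')=\sum_sy(s)\bigl(V_Q(s)-V_{Q'}(s)\bigr)
\le\sum_sy(s)\,d(s,\pi(s))=w^\top A_\pi d.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Fix \(k\), and note that \(e_{j+1}=FQ_j-FQ^*\). For \(j=k-1,\ldots,0\), in this order, let \(\pi_j\) be given by Lemma~\ref{lem:sign} with \(Q=Q_j\), \(Q'=Q^*\) and \(w^\top=z_k^\top A_{\pi_{k-1}}\cdots A_{\pi_{j+1}}\). Chaining these inequalities, and then using \(z_k^\top=z_k^\top\proj\), Lemma~\ref{lem:projection} and the Cauchy--Schwarz inequality, we get
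\[
\|z_k\|_2^2=z_k^\top e_k
\le z_k^\top A_{\pi_{k-1}}\cdots A_{\pi_0}e_0
=z_k^\top\bar A_{\pi_{k-1}}\cdots\bar A_{\pi_0}z_0
\le m_k\|z_k\|_2\|z_0\|_2 .
\]
Hence \(\|z_k\|_2\le m_k\|z_0\|_2\), which is~\eqref{eq:product-bound}. Since \(m_k^{1/k}\to\bar\rho<\beta_\varepsilon\), we have \(m_k\le\beta_\varepsilon^k\) for all but finitely many \(k\). So \(c_\varepsilon\) is finite, and~\eqref{eq:main} follows.
\end{proof}

\section{Proofs of the identification statements}

\subsection{Proof of Proposition~\ref{prop:tube}}\label{app:tube}
\begin{proof}
Let \(Q\in\mathcal T_\delta\). The line \(\mathcal X_1\) is closed, so some \(Y=Q^*+\alpha\one\) satisfies \(\|Q-Y\|_\infty\le\delta\). For \(a\in\Phi^*(s)\) and \(b\notin\Phi^*(s)\),
\[
Q(s,a)-Q(s,b)\ge Q^*(s,a)-Q^*(s,b)-2\delta\ge\bar\Delta-2\delta>0 .
\]
Thus \(b\) is not greedy, and \(Q\in\mathcal X^*\). Also \(FY=Q^*+\gamma\alpha\one\in\mathcal X_1\), and \(\|FQ-FY\|_\infty\le\gamma\delta\) by~\eqref{eq:contraction}. Hence \(FQ\in\mathcal T_{\gamma\delta}\subset\mathcal T_\delta\).
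\end{proof}

\subsection{Proof of Corollary~\ref{cor:id}}\label{app:id}
\begin{proof}
A product \(B=A_{\pi_{k-1}}\cdots A_{\pi_0}\) is nonnegative with row sums \(\gamma^k\), so \(\|B\|_2\le\sqrt n\,\|B\|_\infty=\sqrt n\,\gamma^k\). For \(k\ge1\), Lemma~\ref{lem:projection} and \(\bar A_{\pi_0}\proj=\bar A_{\pi_0}\) give \(\bar A_{\pi_{k-1}}\cdots\bar A_{\pi_0}=\proj B\). Therefore \(m_k\le\sqrt n\,\gamma^k\) and \(\bar\rho\le\gamma\).

Because \(\beta_\varepsilon<1\), the integer \(K_{\rm id}\) exists. By~\eqref{eq:main} and \(\dist_\infty\le\dist_2\), we have \(\dist_\infty(Q_{K_{\rm id}},\mathcal X_1)<\bar\Delta/2\). So \(Q_{K_{\rm id}}\in\mathcal T_\delta\) for some \(\delta\in(0,\bar\Delta/2)\), and Proposition~\ref{prop:tube} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two-stage}}\label{app:two-stage}
\begin{proof}
For \(k\ge K\), Corollary~\ref{cor:id} shows that \(\pi:=\pi_{Q_k}\) lies in \(\Theta^*\). Hence \(V_{Q_k}-V_{Q^*}=\Pi^\pi e_k\), and \(e_{k+1}=A_\pi e_k\). Lemma~\ref{lem:projection} now gives \(\|z_{K+\ell}\|_2\le m_\ell^*\|z_K\|_2\). The first bound follows with \(C:=\sup_{\ell\ge0}m_\ell^*(\bar\rho_*+\varepsilon_*)^{-\ell}\), which is finite because \((m_\ell^*)^{1/\ell}\to\bar\rho_*\). The second follows from~\eqref{eq:contraction} and \(\|x\|_\infty\le\|x\|_2\le\sqrt n\,\|x\|_\infty\).
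\end{proof}

\end{document}
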